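# On Recovering a Polynomial Generator from Its Output Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial generator maps a standard Gaussian vector in $\mathbb R^n$ to $d$ outputs, each a polynomial of degree $k$. Rotating the latent vector does not change the output distribution. Is this the only ambiguity? Existing guarantees for general $n$ require many more outputs than latent variables.

We answer the question for almost every generator, for all $n$, $d$ and $k\ge2$, with homogeneous or unrestricted outputs. The distribution determines the generator up to rotation, even from a single output. There is exactly one exception: two homogeneous quadratic outputs in $n\ge3$ variables, where there are $2^{(n-1)(n-2)/2}$ solutions. As an application, smoothed generators of any fixed degree and latent dimension can be learned in polynomial time outside this exception.

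## 1 Introduction

The parameters of a generative model can be estimated only if its output distribution determines them. Most results of this kind assume that the generator is injective, at least in a weak sense. Examples include piecewise affine generators [11], polynomial decoders whose coefficient matrix has full column rank [1], and models observed in several environments [3, 12]. These results do not apply when the generator has fewer outputs than latent variables.

For polynomials of a Gaussian, the question goes back at least to Grünbaum [9], who studied cubic forms. The answer cannot be positive for every polynomial. The cubics $x_1^3+x_1x_2^2$ and $x_1^3-3x_1x_2^2$ are not rotations of each other. In polar coordinates they are $R^3\cos\theta$ and $R^3\cos3\theta$, so they have the same law. The problem is to decide whether such coincidences are exceptional.

The strongest general results we know are those of Chen, Li, Li and Zhang [5], who give polynomial-time algorithms that recover smoothed homogeneous generators. For quadratics they need $d=\tilde\Omega(n^2)$ outputs. For higher degrees they need odd degree, coefficient tensors of low rank, and a number of outputs that grows as a power of $n$. This leaves identifiability open for generators with few outputs, and for general generators of higher degree.

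Our starting point comes from fair classification. Sharma, Deshpande, Bhattacharyya and Shah [17] ask when every cost-sensitive Bayes classifier on Gaussian data is exactly fair. After whitening, their condition says that two quadratic polynomials of a standard normal variable have the same law. They convert this equality of laws into equalities between parameters (their Proposition 3.3). That step is the case $n=d=1$, $k=2$ of our problem. We carry out the conversion in every degree and dimension.

The extension uses ideas from singularity theory. Integration by parts gives a system of differential equations for the moment series, with one formal solution for each critical point. This is the Gauss–Manin system of Brieskorn [2], Pham [13] and Sabbah [16]. Recovering a polynomial from its Jacobian ring is the strategy of Donagi's generic Torelli theorem [6]. We show that the moments of one Gaussian polynomial determine the system, and that the system determines the coordinates of the critical points.

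### 1.1 Our Results

- For every degree $k\ge3$ and every $n$, almost every polynomial is determined up to rotation by its law (Theorem 3.4). There is no restriction on rank or parity.
- The same holds for any number of outputs, with one rotation common to all of them (Theorem 4.1).
- Almost every unrestricted quadratic generator is identifiable. Almost every homogeneous one is identifiable from three outputs, in place of $\tilde\Omega(n^2)$. Two outputs do not suffice (Propositions 5.1 and 5.2).
- For fixed $n$ and $k$, smoothed generators can be learned in polynomial time, with sample size proportional to $\varepsilon^{-2}$ (Corollary 6.1).

## 2 Problem Setup and Preliminaries

Let $x\sim\mathcal N(0,I_n)$. Let $V$ be either the space of real polynomials of degree at most $k$ in $n$ variables, or the space of real forms (homogeneous polynomials) of degree $k$. A *generator* is a tuple $f=(f^{(1)},\dots,f^{(d)})\in V^d$. For a single polynomial $f$, we write $f_j$ for its homogeneous part of degree $j$. We write $|x|^2=x^Tx$, also for complex $x$.

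**Definition 2.1.** Generators $f,g\in V^d$ are *twins* if $f(x)$ and $g(x)$ have the same mixed moments of all orders. We call $f$ *identifiable* if every twin of $f$ equals $f\circ O$ for some $O\in O(n)$.

Generators with the same law are twins, so an identifiable generator is determined up to rotation by its law. The twin $g$ is arbitrary in $V^d$ and need not be generic. Sections 3–5 prove the following classification.

**Theorem 2.2.** *Let $n,d\ge1$ and $k\ge2$. Almost every $f\in V^d$ is identifiable, unless $V$ is the space of quadratic forms, $d=2$ and $n\ge3$. In that case the twins of almost every $f$ form exactly $2^{(n-1)(n-2)/2}$ orbits of $O(n)$.*

Moments are polynomials in the coefficients. By Hilbert's basis theorem, there is a finite vector of moments $\mathbf m$ such that $f$ and $g$ are twins if and only if $\mathbf m(f)=\mathbf m(g)$. The non-identifiable generators therefore form a semialgebraic set. If this set is null, it lies in an algebraic hypersurface.

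We use standard facts on dimension, selection and analytic cell decomposition of semialgebraic sets. We also use that the $O(n)$-invariant polynomials on $V$ are finitely generated and separate real orbits.

## 3 Identifiability from One Output

Let $d=1$ and $k\ge3$. We distinguish three cases:

- **(I)** unrestricted polynomials;
- **(O)** forms of odd degree;
- **(E)** forms of even degree.

In case (E), we count $p$ and $-p$ as the same point.

### 3.1 Parametric Conditions for Identifiability

Put $W_f=f_k-|x|^2/2$. Critical points are always taken in $\mathbb C^n$.

**Definition 3.1.** A polynomial $f\in V$ is *regular* if the following hold.

- **(R1)** $\nabla f_k$ vanishes only at the origin.
- **(R2)** The critical points $p$ of $W_f$ are nondegenerate, and the pairs $(W_f(p),f_{k-1}(p))$ are distinct.
- **(R3)** In case (I), the critical points of $f$ are nondegenerate and have distinct values.

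Under (R1), choose monomials $u_1=1,u_2,\dots,u_N$ that form a basis of $\mathbb C[x]/(\nabla f_k)$, ordered by degree. In case (E), keep only those of even degree, and let $N$ be their number. For a polynomial $v$, define the formal series
$$Z_v(s)=\sum_{j\ge0}\mathbb E[v f^j]\,\frac{s^j}{j!}.$$
The moments of $f$ give only $Z_1$. The next proposition lets us work with all of $Z_{u_1},\dots,Z_{u_N}$.

**Proposition 3.2.** *If the coefficients of $f$ are algebraically independent over $\mathbb Q$, then $f$ is regular and $Z_{u_1},\dots,Z_{u_N}$ are linearly independent over $\mathbb C(s)$.*

**Proposition 3.3.** *If $f$ is as in Proposition 3.2 and $g$ is a regular twin of $f$, then $g=f\circ O$ for some $O\in O(n)$.*

The proof compares the differential systems of $f$ and $g$. They are related by a matrix of rational functions of $s$. Its behaviour at $s=0$ and $s=\infty$ forces it to be triangular with respect to degree. This matches the critical points of $W_f$ and $W_g$ by a linear map. A dimension argument then removes the assumption on $g$.

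**Theorem 3.4.** *For $k\ge3$, almost every $f\in V$ is identifiable.*

The proofs are in Appendix A.

## 4 Finding a Common Rotation

If $f,g\in V^d$ are twins, so are the combinations $t\cdot f$ and $t\cdot g$ for every $t\in\mathbb R^d$. Theorem 3.4 gives a rotation for each combination. It remains to show that this rotation does not depend on $t$.

**Theorem 4.1.** *For $k\ge3$ and every $d$, almost every $f\in V^d$ is identifiable.*

The proof is in Appendix B. A varying rotation would impose more equations on $f$ than it has free parameters. This count uses $k\ge3$.

## 5 Case Study on Quadratic Generators

Quadratic forms lead to determinantal representations. We use the following result of Vinnikov [18] and Helton and Vinnikov [10], in the form given by Plaumann, Sturmfels and Vinzant [14].

**(HV)** *For almost every pair $(Q_1,Q_2)$ of real symmetric $n\times n$ matrices, the real symmetric pairs with the same polynomial $\det(t_0I+t_1Q_1+t_2Q_2)$ form exactly $2^{(n-1)(n-2)/2}$ classes under simultaneous orthogonal conjugation.*

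**Proposition 5.1.** *Let $V$ be the space of quadratic forms. If $d\ne2$, almost every $f\in V^d$ is identifiable. If $d=2$, the twins of almost every $f$ form $2^{(n-1)(n-2)/2}$ orbits.*

The case $d=1$ is classical, and the case $d=2$ is a translation of (HV). What we add is that a third output removes the ambiguity. Linear terms remove it as well.

**Proposition 5.2.** *Let $V$ be the space of polynomials of degree at most two. For every $d$, almost every $f\in V^d$ is identifiable.*

Both proofs are in Appendix C.

## 6 Application: Learning a Smoothed Generator

Give $V$ the norm $\|v\|^2=\mathbb E[v(x)^2]$. A generator is *$\rho$-smoothed*, for $0<\rho\le1$, if each output is an arbitrary element of norm at most one plus an independent $\mathcal N(0,\rho^2I_V)$ perturbation.

**Corollary 6.1.** *Fix $n$ and $k$, and exclude the exceptional case of Theorem 2.2. There are a constant $C=C(n,k)$ and an algorithm with the following guarantee for all $\varepsilon,\eta\in(0,1)$. Given $(Cd/(\rho\eta))^C\varepsilon^{-2}$ samples from a $\rho$-smoothed generator $f$, it uses $\mathrm{poly}(d,1/\rho,1/\eta,1/\varepsilon)$ arithmetic operations and returns $\hat f$ with*
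$$\min_{O\in O(n)}\max_i\|\hat f^{(i)}-f^{(i)}\circ O\|\le\varepsilon$$
*with probability at least $1-\eta$ over the smoothing and the samples.*

The proof is in Appendix D.

## 7 Discussion and Future Work

Theorem 2.2 determines when generic polynomial generators are identifiable. Grünbaum's example shows that "almost every" cannot be replaced by "every". For forms, the theorem also holds for any fixed nonzero rotation-invariant latent distribution with finite moments, since each output moment changes by a known positive factor.

Our result does not improve the dependence of the running time on $n$. Corollary 6.1 fixes the latent dimension, whereas the algorithms of [5] are polynomial in it under their stronger assumptions. We also give no explicit bound on the number of moments needed. Both questions remain open here.

## A Proofs for Section 3

Write $\delta_a=\deg u_a$ and $u(p)=(u_a(p))_{a\le N}$. Under (R1), the partial derivatives of $f_k$ form a regular sequence. We use two standard consequences [7].

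**(F1)** The degrees $\delta_a$ depend only on $n$, $k$ and the case. Every monomial of degree less than $k-1$ occurs among the $u_a$ (every even one, in case (E)). If a polynomial vector $v$ satisfies $v\cdot\nabla f_k=0$, then $v=S\nabla f_k$ for a skew matrix $S$ of polynomials. In particular, $v=0$ if $\deg v<k-1$.

**(F2)** Let $w$ have top part $f_k$ and only nondegenerate critical points. In case (E), let $w$ be even. Then $w$ has $N$ critical points, and their vectors $u(p)$ form a basis of $\mathbb C^N$. A polynomial of degree $m$ that vanishes on $\{\nabla w=0\}$ equals $v\cdot\nabla w$ with $\deg v\le m-k+1$. In particular, it is zero if $m<k-1$.

Euler's identity gives, at every critical point of $W_f$,
$$W_f(p)=\left(\tfrac1k-\tfrac12\right)|p|^2. \tag{1}$$

We need four helper lemmas.

**Lemma A.1.** *The non-regular polynomials lie in a hypersurface defined over $\mathbb Q$.*

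*Proof.* In the complexification of $V$, the conditions (R1)+(R2) and (R1)+(R3) define constructible sets over $\mathbb Q$. These sets are open in the Euclidean topology, by (F2) and the implicit function theorem. It suffices to show that each is nonempty. Let $b_1,\dots,b_n$ be algebraically independent.

For (R3), take $f=\sum_i b_i(x_i^k/k-x_i)$. Its critical points satisfy $p_i^{k-1}=1$. They are nondegenerate and have the distinct values $(1/k-1)\sum_i b_ip_i$.

For (R2), start with $f_k=\sum_i b_i^{2-k}x_i^k/k$. The critical points of $W_f$ are nondegenerate, with $p_i=0$ or $(p_i/b_i)^{k-2}=1$. By (1), the critical value determines every $p_i^2$. For odd $k$, it therefore determines $p$.

For even $k$, points that differ by coordinate signs remain tied. In case (I), each tied pair is separated by some $x_i^{k-1}$, so a generic $f_{k-1}$ separates all of them. In case (E), each tied pair $p'\ne\pm p$ is separated by some $x_i^{k-1}x_j$. Replacing $f$ by $f+\epsilon h$ changes the critical value at $p$ by $\epsilon h(p)+O(\epsilon^2)$. A generic form $h$ and a small $\epsilon$ then remove all ties. ∎

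**Lemma A.2.** *Let $w$ be as in (F2). If $\deg h\le k$ and both $h$ and $\nabla h$ vanish on $\{\nabla w=0\}$, then $h=0$.*

*Proof.* By (F2), $h=\ell\cdot\nabla w$ with $\ell$ affine. At each critical point, $0=\nabla h(p)=\nabla^2w(p)\,\ell(p)$, so $\ell(p)=0$. Since $1<k-1$, (F2) gives $\ell=0$. ∎

Write $\equiv$ for equality modulo $\mathbb C[s,s^{-1}]$-linear combinations of the expressions
$$\partial_iv-x_iv+s\,v\,\partial_if,\qquad v\in\mathbb C[x]. \tag{2}$$
By Gaussian integration by parts, the map $v\mapsto Z_v$, extended linearly in $s$, annihilates (2). It also satisfies $\frac{d}{ds}Z_v=Z_{fv}$.

**Lemma A.3.** *Under (R1), there is a matrix $A_f$ with entries in $\mathbb C[s^{-1}]$ such that $fu_a\equiv\sum_b(A_f)_{ab}u_b$. Thus $Z^f=(Z_{u_a})_a$ solves*
$$dy/ds=A_f\,y. \tag{3}$$
*In cases (O) and (E), the substitution $s=\tau^{-k}$, $\hat y_a=\tau^{-n-\delta_a}y_a$ turns (3) into a system with no singularity at $\tau=0$.*

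*Proof.* A form of degree $m$ (even in case (E)) is a combination of the $u_a$ of degree $m$ and of terms $v\,\partial_if_k$, where $v$ is a form of degree $m-k+1$. By (2),
$$v\,\partial_if_k\equiv s^{-1}x_iv-s^{-1}\partial_iv-v\,\partial_i(f-f_k). \tag{4}$$
The right side has degree less than $m$ in $x$, and is even in case (E). Repeating this reduction gives $A_f$.

Now let $f$ be a form. Summing (2) over $i$, with $v=x_iu_a$, gives
$$ks\,fu_a\equiv-(n+\delta_a)u_a+|x|^2u_a.$$
Give a term $s^{-j}v$ the weight $kj+\deg v$. The last term of (4) is now absent, so the reduction never lowers the weight. Hence $|x|^2u_a$ reduces to terms $s^{-j}u_b$ with $kj+\delta_b\ge\delta_a+2$.

Since $\tau\,d/d\tau=-ks\,d/ds$, the substitution cancels the term $-(n+\delta_a)u_a$. So $\tau\,d\hat y_a/d\tau$ is a combination of terms $\tau^{kj+\delta_b-\delta_a}\hat y_b$, all with exponent at least two. ∎

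**Lemma A.4.** *Let $f$ be regular.*

*(a) Put $s=\sigma^{k-2}$ and $D=\mathrm{diag}(\sigma^{\delta_a})$. For each critical point $p$ of $W_f$, system (3) has a formal solution*
$$D^{-1}e^{\phi_p}y_p,\qquad \phi_p=\frac{W_f(p)}{\sigma^2}+\frac{f_{k-1}(p)}{\sigma},\qquad y_p\in u(p)+\sigma\,\mathbb C[[\sigma]]^N.$$

*(b) In case (I), put $s=\tau^{-2}$. For each critical point $p$ of $f$, system (3) has a formal solution*
$$\tau^ne^{f(p)/\tau^2}y_p,\qquad y_p\in u(p)+\tau\,\mathbb C[[\tau]]^N.$$

*Proof.* Let $q(\xi)$ be a complex quadratic polynomial with invertible Hessian. Wick's formula defines a linear functional $\langle\cdot\rangle$ on $\mathbb C[\xi]$ with $\langle1\rangle=1$ and $\langle\partial_iv+v\,\partial_iq\rangle=0$. We apply it coefficientwise to formal series.

(a) Substitute $x=p/\sigma+\xi$. Taylor expansion gives
$$E:=sf(x)-|x|^2/2=\phi_p+q(\xi)+\sigma R(\xi,\sigma),$$
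where $R$ is a polynomial and $q$ has Hessian $\nabla^2W_f(p)$. Define
$$I(v)=e^{\phi_p}\big\langle v(p/\sigma+\xi)\,e^{\sigma R}\big\rangle.$$
The defining property of $\langle\cdot\rangle$ shows that $I$ annihilates (2). Differentiation gives
$$\frac{d}{d\sigma}I(v)=\frac{ds}{d\sigma}\,I(fv)-\sigma^{-2}\sum_ip_i\,I(\partial_iv+v\,\partial_iE).$$
The last sum vanishes, because its arguments are the expressions (2). Thus $(I(u_a))_a$ solves (3). It has the stated form because $\sigma^{\delta_a}u_a(p/\sigma+\xi)=u_a(p+\sigma\xi)$.

(b) Substitute $x=p+\tau\xi$. Then $E=f(p)/\tau^2+q(\xi)+\tau R(\xi,\tau)$, where $q$ has Hessian $\nabla^2f(p)$. Put
$$I(v)=\tau^ne^{f(p)/\tau^2}\big\langle v(p+\tau\xi)\,e^{\tau R}\big\rangle.$$
Again $I$ annihilates (2). The extra term in $\frac d{d\tau}I(v)$ is now $\tau^{-1}$ times the sum over $i$ of $I$ applied to (2), with $(x_i-p_i)v$ in place of $v$. It vanishes, and the claim follows. ∎

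In both parts, the vectors $y_p$ are the columns of an invertible matrix of power series, by (F2).

### Proof of Proposition 3.2

Regularity follows from Lemma A.1. Let $F$ be the field generated by the coefficients of $f$. Let $\Lambda$ be the space of row vectors $\lambda\in\mathbb C(s)^N$ with $\lambda Z^f=0$. It is stable under $\lambda\mapsto\lambda'+\lambda A_f$. It is also stable under $\mathrm{Aut}(\mathbb C/F)$, because $Z^f\in F[[s]]^N$. We must show that $\Lambda=0$.

We choose a local variable $z$, a rescaled unknown $\hat y$ and a polynomial $w$:

- in case (I), take $z=\tau$, $\hat y=\tau^{-n}y$ and $w=f$, as in Lemma A.4(b);
- in cases (O) and (E), take $z=\sigma$, $\hat y=Dy$ and $w=W_f$, as in Lemma A.4(a).

The formal solutions show that (3) becomes
$$z^3\,d\hat y/dz=B(z)\hat y,\qquad B(0)\,u(p)=-2w(p)\,u(p),$$
where $B$ has no pole at zero and $p$ ranges over the critical points of $w$. By regularity, $B(0)$ has distinct eigenvalues.

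Express $\Lambda$ in the coordinates $\hat y$ and take its span over $\mathbb C(z)$. Let $\Lambda_0\subseteq\mathbb C^N$ consist of the values at $z=0$ of those elements that have no pole there. Then $\dim\Lambda_0=\dim\Lambda$. Stability under $\lambda\mapsto z^3\lambda'+\lambda B$ gives $\Lambda_0B(0)\subseteq\Lambda_0$.

The annihilator of $\Lambda_0$ is therefore spanned by $\{u(p):p\in S\}$, for a set $S$ of critical points with $|S|=N-\dim\Lambda\ge1$. The set $S$ is stable under $\mathrm{Aut}(\mathbb C/F)$.

*Case (I).* The variety $\{(h,p):\nabla h(p)=0\}$ is a vector bundle over $\mathbb C^n$. It is irreducible, of dimension $\dim V$. Every point above $f$ is a generic point of it, so $\mathrm{Aut}(\mathbb C/F)$ permutes the critical points of $f$ transitively. Hence $|S|=N$.

*Cases (O) and (E).* The variety $\{(h,p):p\ne0,\ \nabla h(p)=p\}$ is an affine bundle over $\mathbb C^n\setminus\{0\}$. By the same argument, the nonzero critical points of $W_f$ are permuted transitively. Also $0\in S$, because $DZ^f=u(0)+O(\sigma)$. So either $|S|=N$ or $S=\{0\}$.

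Suppose $S=\{0\}$. Then the entries of $Z^f$ span a line over $\mathbb C(s)$, so $Z_1'/Z_1$ is rational. It is also a power series, so $Z_1$ converges near zero. But polar coordinates and Jensen's inequality give $\mathbb E[f^{2j}]\ge c^j\,\Gamma(jk+n/2)$ for some $c>0$ and all $j\ge1$. For $k\ge3$, this makes $Z_1$ divergent. Hence $|S|=N$. ∎

### Proof of Proposition 3.3

Tildes denote the objects attached to $g$. By (F1), $N$ and the degrees $\delta_a$ are the same for $f$ and $g$.

**Step 1: a rational matrix relates the two systems.** Define row vectors $r_0=e_1^T$ and $r_{j+1}=r_j'+r_jA_g$. For any solution $y$ of the system for $g$, the $j$-th derivative of its first coordinate is $r_jy$.

We claim that $r_0,\dots,r_{N-1}$ are independent over $\mathbb C(s)$. Otherwise, a nonzero differential operator of order less than $N$ annihilates the $N$ series $e^{\tilde\phi_q}(1+O(\sigma))$ from Lemma A.4(a). Their exponents are distinct by (R2). But an operator of order $m$ has at most $m$ nonzero solutions $e^\phi c(\sigma)$ with $c\in\mathbb C((\sigma))$ and distinct $\phi\in\sigma^{-1}\mathbb C[\sigma^{-1}]$. To see this, divide by one solution, differentiate, and use induction. This proves the claim.

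So each entry of $Z^g$ is a $\mathbb C(s)$-combination of derivatives of $Z_1^g=Z_1^f$. Hence $Z^g=GZ^f$ for a rational matrix $G$. By Proposition 3.2, the first row of $G$ is $e_1^T$, and
$$G'=A_gG-GA_f. \tag{5}$$
The coefficients of (5) have no pole at any $s\ne0$. Therefore the entries of $G$ are Laurent polynomials.

**Step 2: behaviour at $s=0$.** Let $H=DGD^{-1}$. For a critical point $p$ of $W_f$, write $Hy_p=\sum_qc_q\tilde y_q$ with $c_q\in\mathbb C((\sigma))$. By (5), $G$ maps solutions to solutions, so
$$c_q'+(\phi_p-\tilde\phi_q)'c_q=0.$$
Comparing orders in $\sigma$ shows that $c_q=0$ unless $\tilde\phi_q=\phi_p$. In that case $c_q$ is constant. At most one $q$ has this exponent. The first row of $H$ is $e_1^T$, so exactly one does, say $q=\pi(p)$, and $c_q=1$.

The map $\pi$ is a bijection, since the $\phi_p$ are distinct. Thus $H$ has no pole at $\sigma=0$, the matrix $H(0)$ is invertible, and
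$$H(0)\,u(p)=\tilde u(\pi(p)),\qquad W_g(\pi(p))=W_f(p),\qquad\pi(0)=0. \tag{6}$$
In particular, if $s^j$ occurs in $G_{ab}$, then
$$\delta_b-\delta_a\le(k-2)j. \tag{7}$$

**Step 3: behaviour at $s=\infty$.** In case (I), repeat Step 2 with Lemma A.4(b) and (R3). It shows that $G$ has no pole at infinity, so only exponents $j\le0$ occur. It also gives a bijection $\pi'$ between the critical points of $f$ and $g$, with
$$G(\infty)\,u(p)=\tilde u(\pi'(p)),\qquad g(\pi'(p))=f(p). \tag{8}$$

In cases (O) and (E), put $s=\tau^{-k}$. By (5) and Lemma A.3, the matrix $(\tau^{\delta_b-\delta_a}G_{ab})$ solves a system that is nonsingular at $\tau=0$. It has no pole there, so $kj\le\delta_b-\delta_a$. Together with (7), this again gives $j\le0$.

In all cases, (7) now implies that $G_{ab}=0$ if $\delta_b>\delta_a$, and that $G_{ab}$ is constant if $\delta_b=\delta_a$. Thus $G$ and $H(0)$ are block lower triangular, with the same constant invertible diagonal blocks.

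**Step 4: cases (I) and (O).** Let $C$ be the diagonal block in degree one. By (6), $\pi(p)=Cp+c'$, and $\pi(0)=0$ gives $c'=0$. So $W_g(Cx)-W_f(x)$ vanishes, together with its gradient, at every critical point of $W_f$. It is zero by Lemma A.2. Separating degrees gives
$$C^TC=I,\qquad g_k\circ C=f_k.$$
In case (O), this says $g\circ C=f$.

In case (I), consider the entries $G_{a1}$ with $\delta_a=1$. By (7), they are constant, except for a possible $s^{-1}$ term when $k=3$. The coefficients of that term form the vector $c'$, which is zero. So
$$Z^g_x=CZ^f_x+c\,Z_1^f$$
for a constant vector $c$, where $Z_x=(Z_{x_i})_i$. Setting $s=0$ gives $c=0$, because $\mathbb E[x]=0$. Now (8) gives $\pi'(p)=Cp$. Lemma A.2, applied to $g(Cx)-f(x)$ with $w=f$, gives $g\circ C=f$.

**Step 5: case (E).** The diagonal block in degree two is an invertible linear map $L$ on complex symmetric matrices. By (6),
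$$\pi(p)\pi(p)^T=L(pp^T).$$
Put $M(x)=L(xx^T)$. Its $2\times2$ minors are quartic forms that vanish on $\{\nabla W_f=0\}$. We claim that they vanish identically. For $k\ge6$ this follows from (F2), and for $n=1$ there is nothing to prove.

Let $k=4$. By (F2), a quartic form that vanishes on $\{\nabla W_f=0\}$ equals $\ell\cdot(\nabla f-x)$ with $\ell$ affine. Separating degrees shows that $\ell(x)=Xx$ for a skew matrix $X$. This matrix is unique by (F1). So for each quadric $\mu$ in the span of the $2\times2$ minors,
$$\mu(M(x))=(X_\mu x)\cdot\nabla f,$$
where $X_\mu$ is skew and depends linearly on $\mu$.

*Suppose $n\ge3$.* Take any relation $\sum_\alpha l_\alpha\mu_\alpha=0$ among the minors of a symmetric matrix of indeterminates, with linear coefficients $l_\alpha$. The cubic vector
$$v=\sum_\alpha l_\alpha(M(x))\,X_{\mu_\alpha}x$$
satisfies $v\cdot\nabla f=0$. By (F1), $v=S\nabla f$ for a constant skew matrix $S$. Also $v\cdot x=0$, so $(Sx)\cdot\nabla f=0$, and (F1) gives $S=0$. Hence $v=0$.

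The minors generate the ideal of the quadratic Veronese variety, and all relations among them are generated by linear ones (property $N_2$, [8]). Applying this to the relation $\mu'\mu-\mu\mu'=0$ gives
$$\mu'(M(x))\,X_\mu x=\mu(M(x))\,X_{\mu'}x.$$

Suppose some $X_\mu\ne0$. Then $X_{\mu'}x$ is parallel to $X_\mu x$ for generic $x$. A nonzero skew matrix has rank at least two, so $X_{\mu'}$ is a constant multiple of $X_\mu$. Hence $\wedge^2M(x)$ is a scalar function times a fixed nonzero matrix.

It follows that the range of $M(x)$ is the same for all generic $x$. This range is $\mathbb C^n$, since $L$ is onto. For generic $x$ and $x'$, the matrix $M(x)^{-1}M(x')$ then preserves every plane, so it is scalar because $n\ge3$. The matrices $M(x)$ therefore span a line, which contradicts the surjectivity of $L$.

*Suppose $n=2$.* By (7) and Step 3, an entry $G_{a1}$ with $\delta_a=2$ is a multiple of $s^{-1}$. Its coefficient is $H(0)_{a1}$, which is zero because $\pi(0)=0$. Evaluating the degree-two rows of $Z^g=GZ^f$ at $s=0$ gives $L(I)=I$. By (1), (6) and (F2), also $\operatorname{tr}M(x)=|x|^2$, so $L$ preserves the trace.

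Write $xx^T=\frac12|x|^2I+T(x)$, with $T(x)$ traceless. Then
$$\det M(x)=\tfrac14|x|^4+\det L(T(x)).$$
The quarter turn $J$ sends $T$ to $-T$, so $\det M$ is $J$-invariant. On the other hand, $\det M=c\,\partial_\theta f$ for a constant $c$, where $\partial_\theta$ is the angular derivative. If $c\ne0$, then $f\circ J-f$ is constant on the unit circle and has mean zero there, so $f\circ J=f$. For a nonzero critical point $p$ of $W_f$, the point $Jp\ne\pm p$ is then critical with the same value. This contradicts (R2), and proves the claim.

So $M(x)$ has rank at most one. By unique factorization, $M=h\,vv^T$ for a polynomial $h$ and a polynomial vector $v$. Since $M$ is quadratic and $L$ is invertible, we can write $M(x)=(Cx)(Cx)^T$ for a complex matrix $C$. Then $\pi(p)=\pm Cp$. Since $W_g$ is even, Lemma A.2 gives $C^TC=I$ and $g\circ C=f$, as in Step 4.

**Step 6: a real rotation.** We have found a complex orthogonal $C$ with $g\circ C=f$. Every $O(n)$-invariant polynomial is also invariant under the complex orthogonal group, so it takes the same value at $f$ and $g$. These polynomials separate real orbits. Hence $g=f\circ O$ for some $O\in O(n)$. ∎

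### Proof of Theorem 3.4

By Proposition 3.3, it suffices to show that almost every $f$ has only regular twins.

We first compute the rank of the moment map. Let $f$ be as in Proposition 3.2, and let $v\in V$ be annihilated by the differentials of all moments at $f$. This means $Z_v=0$. Write $v=r+\ell\cdot\nabla f$, with $r$ in the span of the $u_a$ and $\ell$ affine (linear, for forms). By (2),
$$v\equiv r+s^{-1}q,\qquad q=x\cdot\ell-\operatorname{div}\ell.$$

If $k\ge4$, then $q$ lies in the span of the $u_a$, and Proposition 3.2 gives $r=q=0$. If $k=3$, write $q=r'+c\cdot\nabla f$ with $r'$ in that span and $c$ constant. Then $v\equiv r+s^{-1}r'+s^{-2}c\cdot x$, and again $r=q=0$.

The equation $q=0$ forces $\ell(x)=Xx$ with $X$ skew. So $v$ is tangent to the orbit of $f$. After adding finitely many moments if necessary, $\mathbf m$ therefore has generic rank
$$r_*=\dim V-\dim(\text{generic orbit}).$$

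Let $\iota$ be a vector of generators of the invariant polynomials. The Zariski closure of $\iota(V)$ is irreducible of dimension at most $r_*$, and $\mathbf m$ is a polynomial function of $\iota$.

The set $\mathcal B$ of non-regular polynomials is invariant. By Lemma A.1, a nonzero polynomial vanishes on it. Averaging the square of this polynomial over $O(n)$ gives a nonzero invariant that vanishes on $\mathcal B$. Hence
$$\dim\mathbf m(\mathcal B)\le\dim\iota(\mathcal B)<r_*.$$
The image under $\mathbf m$ of any nonempty open set has dimension $r_*$. So the semialgebraic set $\mathbf m^{-1}(\mathbf m(\mathcal B))$ has empty interior, and is null. ∎

## B Proof for Section 4

A real skew matrix $X$ acts on $V$ by $v\mapsto(Xx)\cdot\nabla v$. We write $Xv$ for this action.

**Lemma B.1.** *If $k\ge3$ and $X\ne0$, this action has rank at least $n(n-1)+2$.*

*Proof.* Diagonalize $X$ over $\mathbb C$. Each monomial in the eigencoordinates has eigenvalue $\sqrt{-1}$ times a real *weight*. The weights are symmetric about zero. So the rank is at least twice the number of degree-$k$ monomials of positive weight.

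Let $\mathcal Q$ be the set of quadratic monomials of nonnegative weight, and let $z\ge1$ of them have weight zero. Then $2|\mathcal Q|=\binom{n+1}2+z$.

If exactly one coordinate $w$ has positive weight, then $z=\binom{n-1}2+1$. The monomials in $w^{k-2}\mathcal Q$ give rank at least $2|\mathcal Q|=n(n-1)+2$.

Otherwise, two coordinates $w_1,w_2$ have positive weight. The sets $w_1^{k-2}\mathcal Q$ and $w_2^{k-2}\mathcal Q$ share at most $n$ monomials, because a shared $w_1^{k-2}q$ requires $w_2\mid q$. Their union has at least $\binom n2+z$ elements, which gives the bound. ∎

### Proof of Theorem 4.1

Let $d\ge2$. Call $(h,v)\in V^2$ *bad* if there are skew matrices $X\ne0$ and $Y$ with
$$2Xv+X(Xh)+Yh=0. \tag{9}$$
For fixed $h$, the pair $(X,Y)$ has $n(n-1)$ parameters. Each pair confines $v$ to an affine subspace of codimension at least $n(n-1)+2$, by Lemma B.1. So the bad pairs form a null set.

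Consequently, almost every $f\in V^d$ has two properties:

1. $t\cdot f$ is identifiable for every nonzero $t\in\mathbb Q^d$.
2. $(t\cdot f,\,t'\cdot f)$ is not bad for any linearly independent $t,t'\in\mathbb Q^d$.

Let $g$ be a twin of such an $f$. By the first property and the compactness of $O(n)$, every $t\in\mathbb R^d$ admits a rotation $O(t)$ with $t\cdot g=(t\cdot f)\circ O(t)$. Choose $O(t)$ semialgebraically. It is then smooth on some open ball.

Take a nonzero rational $t$ in this ball and a rational $t'$ independent of it. Put $h=t\cdot f$ and $v=t'\cdot f$. After undoing $O(t)$, the rotation $O(t+\epsilon t')$ acts on $V$ as $\exp(\epsilon X+\frac12\epsilon^2Y+o(\epsilon^2))$, for some skew $X$ and $Y$. It sends $h+\epsilon v$ to an affine function of $\epsilon$. The vanishing of the $\epsilon^2$ coefficient is (9), so $X=0$.

Thus the derivative of $O(t)$ vanishes on a dense subset of the ball, and $O(t)$ equals a constant $O$ there. The ball spans $\mathbb R^d$, so $g=f\circ O$. ∎

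## C Proofs for Section 5

We begin with the multivariate form of the comparison of quadratics used in [17]. It is classical.

**Lemma C.1.** *The moments of $x^TQx+b\cdot x+c$ determine the spectrum of $Q$. If the eigenvalues are simple and nonzero, with unit eigenvectors $v_i$, then the moments also determine each $(v_i\cdot b)^2$ and $c$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $Q$. Near zero, the cumulant generating function is
$$cs-\frac12\sum_i\log(1-2s\lambda_i)+\frac{s^2}2\sum_i\frac{(v_i\cdot b)^2}{1-2s\lambda_i}.$$
Its derivative is rational. The residues give the nonzero eigenvalues with their multiplicities. Under the stated assumption, the double poles give $(v_i\cdot b)^2$. The mean then gives $c$. ∎

This proves both propositions for $d=1$.

### Proof of Proposition 5.1

Write $f^{(i)}=x^TQ_ix$ and $Q(t)=\sum_it_iQ_i$. By Lemma C.1, two tuples are twins exactly when their pencils have the same spectrum for every $t$. The case $d=2$ is therefore (HV).

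Let $d\ge3$. Fix $Q_1$ with simple spectrum, so that its stabilizer in $O(n)$ is finite. Define
$$\mathcal T(Q)=\{P:(Q_1,P)\text{ is a twin of }(Q_1,Q)\}.$$
By (HV), for almost every $Q_1$, the set $\mathcal T(Q)$ is finite for almost every $Q$. By cell decomposition, on a dense open set it consists locally of finitely many disjoint analytic semialgebraic branches.

Suppose the proposition fails. Then, for some such $Q_1$, every tuple $(Q_2,\dots,Q_d)$ in an open set has a twin $(Q_1,P_2,\dots,P_d)$ that is not a rotation of $(Q_1,\dots,Q_d)$. After shrinking the open set, we may assume that $P_2=\Psi(Q_2)$ for a single branch $\Psi$.

For each $j\ge2$, we have $P_2+\epsilon P_j\in\mathcal T(Q_2+\epsilon Q_j)$. Since the branches are disjoint,
$$\Psi(Q_2+\epsilon Q_j)=P_2+\epsilon P_j$$
for small $\epsilon$. Taking $j=3$ shows that the second derivative of $\Psi$ vanishes at an open set of points, in an open set of directions. So the derivative of $\Psi$ is locally a constant linear map $L$. The same identity then gives $P_j=L(Q_j)$ for every $j\ge2$.

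The identities
$$\operatorname{tr}\big[(tQ_1+L(Q))^m\big]=\operatorname{tr}\big[(tQ_1+Q)^m\big]$$
hold for $Q$ in an open set, and hence for all $Q$. Taking $t=0$ and $m=2,3$, and polarizing, shows that $L$ is an isometry with $L(Q^2)=L(Q)^2$. Every automorphism of the Jordan algebra of real symmetric matrices is an orthogonal conjugation [15], so $L(Q)=O^TQO$.

Finally, the case $m=2$ gives
$$\operatorname{tr}(Q_1L(Q))=\operatorname{tr}(Q_1Q)=\operatorname{tr}(L(Q_1)L(Q))$$
for all $Q$, so $L(Q_1)=Q_1$. The twin is therefore a rotation of the original tuple, a contradiction. ∎

### Proof of Proposition 5.2

Let $d\ge2$, and write $t\cdot f=x^TQ(t)x+b(t)\cdot x+c(t)$. Fix a generic quadratic part $Q$. By Lemma C.1 and Proposition 5.1, any twin can be rotated so that its quadratic part $P$ lies in a finite list. This list does not depend on $b$ or $c$.

Choose a ball of vectors $t$ on which $Q(t)$ has simple nonzero eigenvalues. Choose analytic unit eigenvectors $v_i(t)$ of $Q(t)$, and corresponding ones $w_i(t)$ of each $P(t)$ in the list. By Lemma C.1, the twin has the same constant part, and its linear part $\tilde b$ satisfies
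$$(w_i(t)\cdot\tilde b(t))^2=(v_i(t)\cdot b(t))^2.$$
By analyticity, the signs can be taken constant on the ball. Hence
$$\tilde b(t)=U(t)b(t),\qquad P(t)=U(t)Q(t)U(t)^T,\qquad U(t)=\sum_i\pm\,w_i(t)v_i(t)^T.$$
There are finitely many possible functions $U$, and they do not depend on $b$.

For a fixed $U$, the linear maps $b$ for which $U(t)b(t)$ is linear in $t$ form a subspace. If this subspace contains every $b$, then $L_1=t_1U(t)$ and $L_2=t_2U(t)$ are both linear in $t$. The identity $t_2L_1=t_1L_2$ shows that $t_1$ divides $L_1$, so $U$ is constant.

Thus, for $b$ outside finitely many proper subspaces, only a constant $U$ can occur. Every twin is then a rotation of $f$. ∎

## D Proof for Section 6

### Proof of Corollary 6.1

**Stability.** Consider tuples $h$ of length $\min(d,4)$, and include their second moments in $\mathbf m$. Let $\kappa_1(h)$ be the least constant such that
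$$\min_O\|h'-h\circ O\|\le\kappa_1(h)\,\|\mathbf m(h')-\mathbf m(h)\|\qquad\text{for all }h'.$$
For almost every $h$, the map $\mathbf m$ has locally constant rank, and its fibre through $h$ is the orbit of $h$ by Theorem 2.2. Its derivative is therefore injective on the normal space to the orbit. This gives a bound near the orbit. The second moments give a bound for large $h'$. On the remaining compact set, identifiability gives a bound. So $\kappa_1$ is finite almost everywhere.

For a triple $h$, let $\kappa_2(h)$ be the least constant such that
$$\|v\circ O-v\|\le\kappa_2(h)\,\|v\|\,\|h\circ O-h\|\qquad\text{for all }v\in V,\ O\in O(n).$$
This is finite whenever the stabilizer of $h$ acts trivially on $V$, because the orbit map then embeds the compact group of induced operators. That condition holds for almost every $h$:

- For $k\ge3$, a rotation that fixes a regular polynomial $f$ fixes every critical point of $W_f$, by (R2). By (F2), it is $I$, or $\pm I$ in case (E).
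- For $k=2$, only $\pm I$ fix two generic quadratic forms. A generic linear term, when present, excludes $-I$.

**Size of the constants.** Both $\kappa_i$ are semialgebraic functions. Each satisfies, almost everywhere, a nonzero polynomial equation whose coefficients are polynomials in $h$. Cauchy's root bound gives
$$\kappa_i(h)\le(2+\|h\|)^{C}/|p_i(h)|$$
for a fixed nonzero polynomial $p_i$.

Under smoothing, the top Hermite component gives $\mathbb E[p_i^2]\ge c\rho^{2\deg p_i}$. The Carbery–Wright inequality [4] states that a polynomial $p$ of degree $m\ge1$ in a Gaussian vector satisfies
$$\Pr\big(|p|\le\alpha\,(\mathbb E[p^2])^{1/2}\big)=O(m\,\alpha^{1/m}).$$
We use at most $d$ tuples below. By a union bound, with probability at least $1-\eta/2$, all their constants $\kappa_i$ and all the norms $\|f^{(i)}\|$ are at most $K=(Cd/(\rho\eta))^C$, after enlarging $C$.

**Algorithm.** If $d\le4$, use the single tuple $f$. Otherwise, use the tuples $(f^{(1)},f^{(2)},f^{(3)},f^{(j)})$ for $j\ge4$. By Chebyshev's inequality, $\mathrm{poly}(K)\,\alpha^{-2}$ samples estimate all their moment vectors to accuracy $\alpha$, with probability at least $1-\eta/2$.

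For each tuple, search a grid in the set of outputs of norm at most $K$, and find a tuple whose moments match the estimates to within $2\alpha$. The dimension is constant, so the grid has size $\mathrm{poly}(K/\alpha)$. Each fit is within $3K\alpha$ of a rotation of the true tuple.

If $d>4$, use a grid on $O(n)$ to rotate each fit so that its first three outputs agree with those of the fit for $j=4$, to within $O(K\alpha)$. By the definition of $\kappa_2$, every fitted output is then within $O(K^3\alpha)$ of the true output under one common rotation. Taking $\alpha$ to be a small constant multiple of $\varepsilon/K^3$ completes the proof. ∎
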